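\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\An}{An}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\K}{\mathbb K}
\newcommand{\calI}{\mathcal I}
\newcommand{\calM}{\mathcal M}
\newcommand{\calP}{\mathcal P}
\newcommand{\calX}{\mathcal X}

\title{Structural equation models that need\\ cubically many latent variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

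\begin{document}
\maketitle

{\small\noindent{\bf Abstract.}
The covariance matrix of $n$ observed variables has $n(n+1)/2$ entries. One might therefore expect that every linear structural equation model for these variables, however many latent variables it uses, has the same Gaussian vanishing ideal as a model with $O(n^2)$ parameters, and ideally as an identifiable one. We show that this expectation fails by a factor of almost $n$. We construct a simple acyclic mixed graph with $n$ observed vertices such that every mixed graph with the same vanishing ideal, with or without cycles, has at least $n^{3-o(1)}$ latent vertices and edges. In particular, there are models that no graph parametrizes in a generically finite-to-one way, even after the latent scales are fixed. The exponent $3$ is optimal for models whose latent variables act as acyclic mediators, a class that contains our example. For every model in this class we show that $O(n^3)$ latent variables suffice.
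\par}

\section{Introduction}

In a linear structural equation model, each variable is a linear combination of some of the others plus an error term. A mixed graph $G=(V,D,B)$ specifies the model. Its directed edges $D$ give the support of the coefficient matrix $\Lambda=(\lambda_{ij})$, and its bidirected edges $B$ give the off-diagonal support of the positive definite error covariance matrix $\Omega=(\omega_{ij})$. Directed cycles are allowed. Whenever $I-\Lambda$ is invertible, the variables have covariance matrix
\[
\Sigma=(\sigma_{ij})=(I-\Lambda)^{-T}\Omega(I-\Lambda)^{-1}.
\]
In many applications only a subset $O\subseteq V$ is observed, and the other vertices are \emph{latent}. We put $n=|O|$. The model $\calM_O(G)$ is then the image of the map
\begin{equation}\label{eq:phi}
\phi_{G,O}:(\Lambda,\Omega)\longmapsto \Sigma_{O,O}.
\end{equation}
Its \emph{Gaussian vanishing ideal} $\calI_O(G)\subseteq\R[\sigma_{ij}:i,j\in O]$ collects the polynomial constraints that the graph imposes on the observed covariances. Two graphs with observed set $O$ are \emph{algebraically equivalent} if their ideals agree. We refer to \cite{Drton} for a survey.

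Much of the algebraic work on these models concerns the fibers of \eqref{eq:phi} or the elements of $\calI_O(G)$. Suppose first that all vertices are observed and that $G$ is \emph{simple}, meaning that no two vertices are joined by more than one edge. Then the parametrization is generically injective if $G$ is acyclic \cite{BP}, and generically finite-to-one in general \cite{ADDOW,AGHT}. On the side of the ideal, trek separation describes the vanishing minors of $\Sigma$ \cite{STD}. Adhikari, Gross, H\"ark\"onen and Tsigaridas \cite{AGHT} write the covariances of a cyclic graph in closed form using $1$-connections, and they search for further constraints by asking which monomials in these expressions can cancel.

The two topics meet in the following question. \emph{How large a graph is needed to realize a given vanishing ideal, and can that graph be chosen to be identifiable?} The answer determines how large a class of graphs a structure learning method has to consider. There are reasons to hope that $O(n^2)$ parameters are always enough. The model has dimension at most $n(n+1)/2$, and in several settings redundant parameters can be removed by deleting edges \cite{vOM,Ng}. Rank constraints point to a quadratic number of latent variables as well. They are governed by vertex cuts, and He, Li and Wahlstr\"om \cite{HLW} proved that all minimum vertex cuts between $n$ terminals of an acyclic digraph can be reproduced with $O(n^2)$ vertices. This matches an example of Kratsch and Wahlstr\"om \cite{KW}, which to our knowledge gives the best lower bound previously available for our question. For non-Gaussian errors, equivalence of latent variable models is decided by rank constraints on the mixing matrix \cite{DASZ}. For covariances, Sturma and Drton \cite{SD} showed that the usual replacement of latent variables by independent factors can change the model, but this does not exclude other small replacements.

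Our main theorem (Theorem~\ref{thm:main}) shows that in general there is no small replacement. For every large $n$ we construct a simple acyclic graph with $n$ observed vertices such that every algebraically equivalent mixed graph has at least
\[
n^3\cdot 2^{-O((\log n)^{2/3})}
\]
latent vertices, and at least that many edges. The equivalent graph is arbitrary: it may have cycles and bidirected edges, and it need not be derived from the original graph. We then show:
\begin{itemize}
\item[(i)] No identifiable graph has this vanishing ideal, and a sparsest graph that fits a generic covariance matrix of the model never has it (Corollary~\ref{cor:ident}).
\item[(ii)] For \emph{mediation graphs} (Definition~\ref{def:med}), which include our example, $O(n^3)$ latent vertices always suffice. So the worst case in this class is $n^{3-o(1)}$ (Theorem~\ref{thm:tight}).
\end{itemize}
We do not know whether the cubic upper bound extends to all mixed graphs.

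The example consists of about $L^2$ paths that cross at about $L^3$ points of a three-dimensional lattice. Three binomial constraints, read through their lowest-order monomials, force a system of shortest paths in any equivalent graph to reproduce all of these crossings. The remaining task is to impose the constraints with only $L^{1+o(1)}$ observed variables. Several ingredients have precedents. Comparing extreme monomials of covariances is the idea behind the pruning algorithms of \cite[Section~5]{AGHT}. Unique paths along extreme lattice directions, with steps of alternating types, come from work on shortcuts and distance preservers \cite{Hesse,CE}. Our labeling of the paths iterates the construction of Ruzsa and Szemer\'edi \cite{RS}, which rests on that of Behrend \cite{Behrend}. The upper bound ends with a triangular independence argument, as in \cite{Frankl,HLW}.

Section~\ref{sec:prelim} relates covariance matrices to path sums in networks. Section~\ref{sec:construction} builds the example and lists its constraints. In Section~\ref{sec:lower} we prove the lower bound and draw the consequences for identifiability. Section~\ref{sec:upper} contains the upper bound.

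\section{Preliminaries}\label{sec:prelim}

All paths and walks below are directed, and they may have length zero. Zariski closures are taken over $\C$. The real parameters are Zariski dense among the complex ones, so we may treat the $\lambda_{ij}$ and $\omega_{ij}$ as indeterminates.

\begin{definition}[Network]
A \emph{network} $N$ is a finite directed graph without self-loops, together with disjoint sets of vertices $S$ and $T$, called \emph{inputs} and \emph{outputs}, such that no edge enters an input. The other vertices are \emph{internal}. Let $\Lambda$ have an indeterminate entry for each edge. The \emph{transfer matrix} of $N$ is
\[
M=\bigl(m(s,t)\bigr)=\bigl((I-\Lambda)^{-1}\bigr)_{S,T}.
\]
The \emph{transfer variety} $\calX(N)\subseteq\C^{S\times T}$ is the Zariski closure of the set of its values. It is irreducible.
\end{definition}

Give each edge a positive real length, and write $\dist$ for the resulting directed distance. For a nonzero polynomial $F$ in the edge variables, let $\ord F$ be the least total length of a monomial of $F$. This function is additive on products, so it extends to nonzero rational functions.

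\begin{lemma}\label{lem:ord}
The entry $m(s,t)$ is nonzero if and only if there is a path from $s$ to $t$. In that case $\ord m(s,t)=\dist(s,t)$.
\end{lemma}

\begin{proof}
By the $1$-connection formula \cite[Proposition~3.1]{AGHT}, $\det(I-\Lambda)\,m(s,t)$ is a sum of monomials with coefficients $\pm1$. There is one monomial for each subgraph consisting of a path from $s$ to $t$ and a possibly empty set of cycles, all vertex-disjoint. Different subgraphs have different monomials, and those of least length are shortest paths. Finally, $\det(I-\Lambda)$ has constant term $1$.
\end{proof}

The next lemma is the network form of the fact that a vanishing tetrad has a choke point; see \cite{STD}.

\begin{lemma}\label{lem:choke}
Let $S'\subseteq S$ and $T'\subseteq T$. If $M_{S',T'}$ has rank one, then some vertex lies on every walk from $S'$ to $T'$.
\end{lemma}

\begin{proof}
Otherwise Menger's theorem gives two vertex-disjoint paths from $S'$ to $T'$. Give their edges weight $1$ and all other edges weight $0$. Then a $2\times2$ minor of $M_{S',T'}$ equals $\pm1$.
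\end{proof}

Networks appear inside arbitrary mixed graphs as soon as some variables are uncorrelated.

\begin{lemma}\label{lem:network}
Let $H=(V,D,B)$ be a mixed graph, and let $S,T\subseteq V$ be disjoint. Suppose that $\sigma_{ss'}=0$ for all distinct $s,s'\in S$, and that each $t\in T$ has $\sigma_{st}\neq0$ for at least two $s\in S$. Then the Zariski closure of the set of matrices $\Sigma_{S,T}$ is the transfer variety of a network with at most $|V|$ vertices and at most $|D|+|B|$ edges.
\end{lemma}

\begin{proof}
Put $R=(I-\Lambda)^{-1}$, and let $\An(s)$ be the set of vertices with a path to $s$. The power series expansion of $\Sigma=R^T\Omega R$ has nonnegative coefficients. Hence $\sigma_{ij}\neq0$ exactly when $\An(i)$ and $\An(j)$ intersect or are joined by a bidirected edge. It follows that the sets $\An(s)$, $s\in S$, are pairwise disjoint, and that $\sigma_{su}=0$ if $u\in\An(s')$ and $s'\neq s$. In particular, $T$ is contained in $W=V\setminus\bigcup_{s\in S}\An(s)$.

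For $s\in S$ and $v\in W$, the $(s,v)$ entry of the identity $\Sigma(I-\Lambda)=R^T\Omega$ reads
\[
\sigma_{sv}-\sum_{u\in W}\sigma_{su}\lambda_{uv}=\mu_{sv},
\qquad\text{where}\qquad
\mu_{sv}=\sum_{u\in\An(s)}(\sigma_{su}\lambda_{uv}+R_{us}\omega_{uv}).
\]
Thus $\Sigma_{S,W}=\mu\,(I-\Lambda_{W,W})^{-1}$. Let $N$ be the network on $S\cup W$ that has the directed edges of $H$ inside $W$, and an edge $s\to v$ whenever $H$ has a directed or bidirected edge from $\An(s)$ to $v$.

For $u\in\An(s)$, the functions $\sigma_{su}$ and $R_{us}$ are nonzero and involve only parameters inside $\An(s)$. Fix those parameters generically. The $\mu_{sv}$ that belong to edges of $N$ become nonzero linear forms in disjoint sets of variables, and the other $\mu_{sv}$ are zero. So $(\mu,\Lambda_{W,W})$ ranges over a dense set of edge weights for $N$.
\end{proof}

We will determine the exponent for the following class. Its latent variables restrict the effects among the observed variables, while their errors add nothing to the confounding that is already allowed.

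\begin{definition}[Mediation graph]\label{def:med}
A mixed graph with observed set $O$ is a \emph{mediation graph} if:
\begin{itemize}
\item no directed cycle consists only of latent vertices;
\item every bidirected edge joins two observed vertices;
\item whenever one latent vertex has paths to two distinct observed vertices, and all interior vertices of these paths are latent, the two observed vertices are joined by a bidirected edge.
\end{itemize}
\end{definition}

\begin{example}
Take observed causes $s_1,s_2$, observed outcomes $t_1\leftrightarrow t_2$, and a latent vertex $v$ with edges $s_i\to v\to t_j$. This is a mediation graph, and its ideal contains the tetrad $\sigma_{s_1t_1}\sigma_{s_2t_2}-\sigma_{s_1t_2}\sigma_{s_2t_1}$. More generally, any acyclic network becomes a mediation graph if we observe $S\cup T$ and join all pairs of outputs by bidirected edges.
\end{example}

\section{A lattice model and its covariance constraints}\label{sec:construction}

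Fix an integer $d\geq2$ and put $L=2^{d^3-1}-1$. In this section we build a graph with about $L^3$ latent vertices and $L^{1+o(1)}$ observed vertices.

\subsection{Lines in a lattice graph}

Let $\zeta=e^{\pi\sqrt{-1}/3}$, so that $\zeta^2-\zeta+1=0$. The indices $a$ and $j$ are taken modulo $6$. Let $\Gamma$ be the infinite acyclic graph on $\Z[\zeta]\times\Z$ with edges
\[
(z,\tau)\longrightarrow(z+\zeta^j,\tau+1)\qquad\text{for } j\equiv\tau \pmod 3.
\]
We call $j$ the \emph{class} of this edge. A \emph{line of direction $a$} is a two-way infinite path that uses only the classes $a-1,a,a+1$. These classes represent each residue modulo $3$ once. So every vertex lies on exactly one line of each direction. An edge of class $j$ lies on exactly three lines, whose directions are $j-1,j,j+1$.

Let $\chi$ be the function of period $3$ with $\chi(0)=1$, $\chi(1)=-1$ and $\chi(2)=0$. Define six integer-valued functions on the vertices by
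\[
\psi_j(z,\tau)=2\tau+\chi(\tau-j)-2\sqrt3\,\operatorname{Im}(\zeta^{-j}z).
\]
Along an edge of class $j+r$, the terms of $\psi_j$ change as follows.
\[
\begin{array}{c|cccccc}
r&0&1&2&3&4&5\\ \hline
2\tau+\chi(\tau-j)&0&3&3&0&3&3\\
2\sqrt3\,\operatorname{Im}(\zeta^{-j}z)&0&3&3&0&-3&-3\\ \hline
\psi_j&0&0&0&0&6&6
\end{array}
\]
Thus every $\psi_j$ is nondecreasing along paths. Moreover, $\psi_{a-2}$ and $\psi_{a-1}$ are both constant along a path if and only if the path lies on a line of direction $a$. For such a line $P$ we call these two constants its \emph{coordinates}, written $\psi_{a-2}(P)$ and $\psi_{a-1}(P)$. They determine $z$ for each $\tau$, so a line is determined by its direction and its coordinates.

Give a line $P$ of direction $a$ the weight $\nu(P)=(\nu_1(P),\nu_2(P),\nu_3(P))\in\Z^3$, where
\[
(\nu_1(P),\nu_2(P))=
\begin{cases}
(-1,-1)& a\equiv0\pmod3,\\ (1,0)& a\equiv1\pmod3,\\ (0,1)& a\equiv2\pmod3,
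\end{cases}
\qquad
\nu_3(P)=(-1)^a\bigl(\psi_{a-1}(P)-\psi_{a-2}(P)-2\bigr).
\]

\begin{definition}
A finite set $X$ of lines is \emph{balanced} if $\sum_{P\in X}\nu(P)=0$. It is \emph{coherent} if, for each $j$, all lines in $X$ that have $\psi_j$ as a coordinate give it the same value. These common values are the \emph{coordinates} of $X$. An \emph{arc with center $j$} is a coherent balanced set of three lines with directions $j-1,j,j+1$.
\end{definition}

A coherent set of three lines with directions $j-1,j,j+1$ has the coordinates $\psi_{j-3},\dots,\psi_j$. It is balanced exactly when
\begin{equation}\label{eq:arc}
\psi_j-2\psi_{j-1}+2\psi_{j-2}-\psi_{j-3}=2.
\end{equation}
We define the \emph{time} of an arc $X$ with center $j$ as $\theta(X)=(\psi_j+\psi_{j-3}-2)/4$.

\begin{lemma}\label{lem:edge}
The three lines through an edge of $\Gamma$ with tail $(z,\tau)$ form an arc of time $\tau$.
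\end{lemma}

\begin{proof}
The lines share a vertex, so they form a coherent set. Let $j\equiv\tau\pmod3$ be the class of the edge, and evaluate the left side of \eqref{eq:arc} at $(z,\tau)$. The terms in $\tau$ cancel. The terms in $z$ cancel because $1-2\zeta+2\zeta^2-\zeta^3=0$. What remains is $\chi(0)-2\chi(1)+2\chi(2)-\chi(3)=2$. Also $\psi_j+\psi_{j-3}=4\tau+2\chi(0)=4\tau+2$.
\end{proof}

The next lemma will rule out shortcuts. If lines are regrouped within coherent balanced sets, time can advance only one unit per step.

\begin{lemma}\label{lem:chain}
Let $X_0,\dots,X_k$ and $Y_1,\dots,Y_k$ be nonempty coherent balanced sets with $X_{i-1}\cup X_i\subseteq Y_i$ for all $i$. If $X_0$ and $X_k$ are arcs, then $|\theta(X_k)-\theta(X_0)|\leq k$.
\end{lemma}

\begin{proof}
A coherent set has at most one line of each direction. In a balanced set, the three residues modulo $3$ occur equally often among the directions. So a nonempty coherent balanced set is an arc, or a triple with directions $a,a+2,a+4$, or a set of six lines. In the last two cases it has all six coordinates.

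Let $X_i$ and $X_{i'}$, with $i<i'$, be arcs that have no arc between them in the sequence. It suffices to show that their times differ by at most $1$. This is clear if $i'=i+1$ and $X_i=X_{i'}$. Otherwise each of $Y_{i+1}$ and $Y_{i'}$ contains two different nonempty balanced sets, so each has six lines. For $i<l<i'$, the set $X_l$ has all six coordinates, and therefore $Y_l$ and $Y_{l+1}$ have the same coordinates. Hence $Y_{i+1}=Y_{i'}$. Call this set $Y$. It contains both arcs.

Put $\theta_j=(\psi_j+\psi_{j+3}-2)/4$, using the coordinates of $Y$. This number depends only on $j$ modulo $3$. If $Y$ contains an arc with center $j$, that arc has time $\theta_j$, and its complement in $Y$ is an arc with center $j+3$. Adding the equations \eqref{eq:arc} for $j$ and $j+3$ gives
\[
\theta_{j+1}-\theta_{j+2}=\tfrac12 .
\]
If the centers of our two arcs agree modulo $3$, their times are equal. If not, the centers are $j$ and $j+1$ modulo $3$ for some $j$. Then also $\theta_{j+2}-\theta_j=\frac12$, so $\theta_{j+1}-\theta_j=1$.
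\end{proof}

The \emph{core} $C$ is the set of vertices of $\Gamma$ with $0\leq\psi_j\leq L$ for all $j$. It is finite, since $\psi_0+\psi_3$ bounds $\tau$, and then $\psi_0$ and $\psi_1$ bound $z$. It contains every vertex with $|z|\leq L/20$ and $L/8\leq\tau\leq 3L/8$. Hence, for an absolute constant $c_0>0$,
\begin{equation}\label{eq:core}
|C|\geq c_0L^3.
\end{equation}

Let $\calP$ be the set of lines that meet $C$. An \emph{entry} is an edge of $\Gamma$ that has only its head in $C$, and an \emph{exit} is an edge that has only its tail in $C$. Since the $\psi_j$ are monotone, each $P\in\calP$ meets $C$ in one interval. So $P$ has exactly one entry $e(P)$ and one exit $f(P)$.

\subsection{Labeling the lines}

We want to observe the product of the edge weights along each line as a single covariance. There are about $L^2$ lines, so many of them must share an input and many must share an output. The following labeling allows this without creating unwanted paths. We order $\Z^2$ coordinatewise.

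\begin{lemma}\label{lem:labels}
Let $K=2^{d^3+8d^2}$. There are maps $\alpha,\beta:\{0,\dots,L\}^2\to\{1,\dots,K\}$ such that
\[
p'\leq p'',\quad \alpha(p')=\alpha(p),\quad \beta(p'')=\beta(p)
\qquad\Longrightarrow\qquad p=p'=p''.
\]
\end{lemma}

\begin{proof}
Put $b=2^{d^2}$. We begin with Behrend's coloring of $\{0,\dots,b-1\}$. Write $k$ with $d$ digits in base $2^d$. Its color $\kappa(k)$ records which digits are less than $2^{d-1}$, together with the sum of the squares of the digits. There are at most $2^d\cdot d\,2^{2d}\leq2^{4d}$ colors. Suppose that $k+k'=2k''$ and that the three numbers have the same color. Their digits satisfy $|k_i+k_i'-2k_i''|<2^d$, which forces $k_i+k_i'=2k_i''$ for all $i$. The three digit vectors lie on a sphere, so $k=k'=k''$.

For $p=(p_1,p_2)$, put $u=p_1$ and $h=p_1+p_2$. Both are less than $b^d$. Let $u_i$ and $h_i$, $i\geq0$, be their digits in base $b$, and define
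\begin{align*}
\alpha(p)&=\Bigl(u_0,\ \bigl(u_{i+1}+h_i,\ u_{i+1}\bmod2,\ \kappa(h_i)\bigr)_{0\leq i<d}\Bigr),\\
\beta(p)&=\Bigl(u_0,\ \bigl(u_{i+1}+2h_i,\ u_{i+1}\bmod2,\ \kappa(h_i)\bigr)_{0\leq i<d}\Bigr).
\end{align*}
Each map takes at most $b\,(3b\cdot2\cdot2^{4d})^d\leq K$ values, which we number arbitrarily.

Let $p,p',p''$ satisfy the hypotheses, and mark the quantities belonging to $p'$ and $p''$ with primes. We show by downward induction on $i$ that $h_i=h_i'=h_i''$ and $u_{i+1}=u_{i+1}'=u_{i+1}''$. For $i\geq d$ these digits are all zero. Let $i<d$. From $p'\leq p''$ and the induction hypothesis we get
\[
0\leq u''-u'\leq h''-h'<b^{i+1}.
\]
So $\lfloor u'/b^{i+1}\rfloor$ and $\lfloor u''/b^{i+1}\rfloor$ differ by at most one. As $b$ is even, the labels show that both have the parity of $u_{i+1}$. Hence they are equal, and $u_{i+1}'=u_{i+1}''$. The labels also give
\[
u_{i+1}'+h_i'=u_{i+1}+h_i,\qquad u_{i+1}''+2h_i''=u_{i+1}+2h_i.
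\]
Subtracting yields $h_i+h_i'=2h_i''$. These three numbers have the same color, so they are equal, and then $u_{i+1}=u_{i+1}'$. This completes the induction. Finally, $u_0=u_0'=u_0''$ by the first entries of the labels.
\end{proof}

For $P\in\calP$, let $\alpha(P)$ and $\beta(P)$ be the labels of its pair of coordinates. Taking $p'=p''$ in the lemma shows that $(\alpha,\beta)$ is injective. Consequently $L+1\leq K$, and at most $K$ lines of one direction share a given value of $\alpha$, of $\beta$, or of one coordinate.

\subsection{The graph}

Start with the subgraph of $\Gamma$ induced by $C$. For each entry $e$ and each exit $f$, add new vertices and edges
\[
u_e\to u_e'\to\operatorname{head}(e),\qquad \operatorname{tail}(f)\to w_f'\to w_f.
\]
All vertices so far are latent. The observed vertices are of three kinds. They are named by symbols, and equal symbols denote the same vertex.

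\smallskip\noindent\emph{Labels.} For $P\in\calP$ of direction $a$, write $s_P=s_{a,\alpha(P)}$, $s_P'=s_{a,\alpha(P)}'$, $t_P=t_{a,\beta(P)}$ and $t_P'=t_{a,\beta(P)}'$. Add the edges
\[
s_P\to u_{e(P)},\qquad s_P'\to u_{e(P)}',\qquad w_{f(P)}\to t_P,\qquad w_{f(P)}'\to t_P'.
\]

\noindent\emph{Tags.} For $P\in\calP$ of direction $a$ and for $j\in\{a-2,a-1\}$, add the edges
\[
\hat s_{a,j,\psi_j(P)}\to u_{e(P)},\qquad w_{f(P)}\to\hat t_{a,j,\psi_j(P)}.
\]

\noindent\emph{Probes.} Each entry has twelve labels and tags attached to it, and each of these is attached to at most $K$ entries. So we can color the entries greedily with $12K$ colors in such a way that entries sharing a label or tag get different colors. Do the same for the exits. If $e$ has color $i$, write $y_e=y_i$ and $y_e'=y_i'$. If $f$ has color $i$, write $x_f=x_i$ and $x_f'=x_i'$. Add the edges
\[
u_e\to y_e,\qquad u_e'\to y_e',\qquad x_f\to w_f,\qquad x_f'\to w_f'.
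\]

The result is an acyclic network $N_d$. Its inputs $S$ are the vertices named $s,s',\hat s,x,x'$, and its outputs $T$ are those named $t,t',\hat t,y,y'$. Counting names gives
\begin{equation}\label{eq:terminals}
|S|+|T|\leq2\bigl(12K+12(L+1)+24K\bigr)\leq96K.
\end{equation}
Let $G_d$ be obtained from $N_d$ by joining all pairs of outputs with bidirected edges. It is a simple acyclic mediation graph with observed set $S\cup T$. We write $S_e$ for the set of parents of $u_e$ and $T_f$ for the set of children of $w_f$.

\begin{proposition}\label{prop:constraints}
The transfer matrix of $N_d$ has the following properties. In \textup{(a)} and \textup{(c)}, $P\in\calP$ is arbitrary, $e=e(P)$ and $f=f(P)$.
\begin{itemize}
\item[\textup{(a)}] $m(s_P',y_e)=m(x_f,t_P')=m(x_f,y_e)=0$.
\item[\textup{(b)}] $m(\hat s_{a,j,k},\hat t_{a',j,k'})=0$ whenever $k>k'$.
\item[\textup{(c)}] Each of the following four submatrices has rank one and no zero entry:
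\[
S_e\times\{y_e,y_e'\},\qquad \{s_P,s_P'\}\times\{y_e',t_P\},\qquad
\{x_f,x_f'\}\times T_f,\qquad \{x_f',s_P\}\times\{t_P,t_P'\}.
\]
\item[\textup{(d)}] For $i=1,2,3$,
\[
\prod_{P\in\calP}\left(\frac{m(s_P,t_P)}{m(s_P,y_{e(P)})\,m(x_{f(P)},t_P)}\right)^{\nu_i(P)}=1.
\]
\end{itemize}
\end{proposition}

\begin{proof}
The pairs in (a) are joined by no path. The same holds in (b), because $\psi_j$ is nondecreasing along paths in the core.

Let $P$ have direction $a$, and consider a path from $s_P$ or $s_P'$ to $t_P$ or $t_P'$. It enters the core by $e(P')$ and leaves it by $f(P'')$, where $P'$ and $P''$ are lines of direction $a$ with $\alpha(P')=\alpha(P)$ and $\beta(P'')=\beta(P)$. By monotonicity, the coordinates of $P'$ are at most those of $P''$. Lemma~\ref{lem:labels} gives $P'=P''=P$. Then $\psi_{a-2}$ and $\psi_{a-1}$ are constant on the part of the path in the core, so this part follows $P$.

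By the choice of colors, a label or tag attached to $e$ is attached to no other entry of the same color. So it reaches $y_e$ only through $u_e$, and it reaches $y_e'$ only through $u_e'$. The corresponding statements hold for exits. It follows that all paths contributing to the four submatrices in (c) pass through $u_e$, $u_e'$, $w_f$ and $w_f'$, respectively. Each entry has such a path, which proves (c).

For an edge $g$ inside the core, put $\rho_g=\lambda_g$. For an entry $e$, let $\rho_e$ be the weight of the path $u_e\to u_e'\to\operatorname{head}(e)$ divided by the weight of $u_e\to y_e$. For an exit $f$, let $\rho_f$ be the weight of $\operatorname{tail}(f)\to w_f'\to w_f$ divided by the weight of $x_f\to w_f$. By the description of paths above, the fraction in (d) is the product of the $\rho_g$ over the edges of $P$ from $e(P)$ to $f(P)$, inclusive. The total exponent of $\rho_g$ is therefore $\sum_{P\ni g}\nu_i(P)$, which is zero by Lemma~\ref{lem:edge}.
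\end{proof}

In $G_d$ the inputs are pairwise uncorrelated, and $\sigma_{st}=\omega_{ss}\,m(s,t)$ for $s\in S$ and $t\in T$. The factor $\omega_{ss}$ can be absorbed into the weights of the edges leaving $s$. So Proposition~\ref{prop:constraints} holds for $\Sigma_{S,T}$ as well. After clearing denominators, it lists covariances, tetrads and three binomials that lie in the vanishing ideal of $G_d$.

\section{The lower bound and identifiability}\label{sec:lower}

We now show that these constraints cannot be met without a structure as large as the core.

\begin{proposition}\label{prop:lower}
Let $N$ be any network, possibly with cycles, with the same inputs and outputs as $N_d$. If its transfer matrix has properties \textup{(a)--(d)} of Proposition~\ref{prop:constraints}, then $N$ has at least $|C|$ vertices and at least $|C|$ edges.
\end{proposition}

\begin{proof}
Give the edges of $N$ positive lengths that are linearly independent over $\mathbb Q$. All walks in this proof are in $N$. By Lemma~\ref{lem:ord}, an input reaches an output exactly when the corresponding entry is nonzero.

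\smallskip\noindent\emph{Step 1: a path for each line.}
By (c) and Lemma~\ref{lem:choke}, for each entry $e$ we can fix a vertex $c_e$ that lies on all walks from $S_e$ to $\{y_e,y_e'\}$. Every element of $S_e$ reaches $c_e$, and $c_e$ reaches $y_e$. Likewise, for each exit $f$ we fix a vertex $c_f$ on all walks from $\{x_f,x_f'\}$ to $T_f$. It is reached from $x_f$, and it reaches every element of $T_f$.

Let $P\in\calP$, $e=e(P)$ and $f=f(P)$. We claim that every path from $s_P$ to $t_P$ passes through $c_e$ and later through $c_f$.

Let $c$ be a vertex on all walks from $\{s_P,s_P'\}$ to $\{y_e',t_P\}$. Follow the given path from $s_P$ to $c$, and continue with any walk from $c$ to $y_e'$. The resulting walk contains $c_e$. If $c_e$ were on the second part, then $s_P'$ would reach $c$, then $c_e$, and then $y_e$, contradicting (a). So $c_e$ lies on the given path. The same argument with all edges reversed, using the last submatrix in (c) and $m(x_f,t_P')=0$, shows that $c_f$ lies on the path. If $c_f$ came before $c_e$ or were equal to it, then $x_f$ would reach $y_e$, again contradicting (a). This proves the claim.

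Let $\pi_P$ be the shortest path from $c_e$ to $c_f$.

\smallskip\noindent\emph{Step 2: every edge carries a balanced set.}
By Lemma~\ref{lem:ord} and Step~1,
\begin{align*}
\ord m(s_P,t_P)&=\dist(s_P,c_e)+\operatorname{length}(\pi_P)+\dist(c_f,t_P),\\
\ord m(s_P,y_e)&=\dist(s_P,c_e)+\dist(c_e,y_e),\\
\ord m(x_f,t_P)&=\dist(x_f,c_f)+\dist(c_f,t_P).
\end{align*}
Applying $\ord$ to (d) gives
\[
\sum_{P\in\calP}\nu(P)\Bigl(\operatorname{length}(\pi_P)-\dist(c_{e(P)},y_{e(P)})-\dist(x_{f(P)},c_{f(P)})\Bigr)=0.
\]
The three lines with a given entry, or with a given exit, form a balanced set by Lemma~\ref{lem:edge}. So the two distance terms drop out of the sum. For an edge $g$ of $N$, put $X_g=\{P\in\calP:g\in\pi_P\}$. We obtain
\[
\sum_g\operatorname{length}(g)\sum_{P\in X_g}\nu(P)=0.
\]
The lengths are linearly independent, so every $X_g$ is balanced.

\smallskip\noindent\emph{Step 3: every vertex carries a coherent balanced set.}
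For a vertex $v$ of $N$, put $Y_v=\{P\in\calP:v\in\pi_P\}$. A path through $v$ either starts at $v$ or enters it by exactly one edge. So $Y_v$ is the disjoint union of the sets $X_g$, for the edges $g$ into $v$, and of the triples of lines through the entries $e$ with $c_e=v$. Hence $Y_v$ is balanced.

Let $P,Q\in Y_v$ have directions $a,a'$, and suppose that $\psi_j$ is a coordinate of both. The tag $\hat s_{a,j,\psi_j(P)}$ lies in $S_{e(P)}$, and the tag $\hat t_{a',j,\psi_j(Q)}$ lies in $T_{f(Q)}$. So there is a walk
\[
\hat s_{a,j,\psi_j(P)}\rightsquigarrow c_{e(P)}\rightsquigarrow v\rightsquigarrow c_{f(Q)}\rightsquigarrow\hat t_{a',j,\psi_j(Q)}.
\]
By (b), $\psi_j(P)\leq\psi_j(Q)$. Exchanging $P$ and $Q$ gives equality. Thus $Y_v$ is coherent, and so are its subsets. In particular $|Y_v|\leq6$.

\smallskip\noindent\emph{Step 4: counting.}
Let $v_1,\dots,v_k$ be the vertices of $\pi_P$. Let $X_0$ and $X_k$ be the triples of lines through $e(P)$ and $f(P)$. For $0<i<k$, let $X_i$ be the set carried by the edge $v_i\to v_{i+1}$. All these sets contain $P$, and $X_{i-1}\cup X_i\subseteq Y_{v_i}$. By Lemma~\ref{lem:edge}, $X_0$ and $X_k$ are arcs whose times differ by the number $|P\cap C|$ of core vertices on $P$. Lemma~\ref{lem:chain} gives $k\geq|P\cap C|$. Summing over $P$, we get
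\[
\sum_v|Y_v|\ \geq\ \sum_{P\in\calP}|P\cap C|\ =\ 6|C|.
\]
So at least $|C|$ vertices $v$ have $Y_v\neq\emptyset$. Each of them is reached from all inputs in some $S_e$, and therefore has an incoming edge.
\end{proof}

\begin{theorem}[Cubic lower bound]\label{thm:main}
There is a constant $c_1$ such that, for all sufficiently large $n$, some simple acyclic mediation graph $G$ with a set $O$ of $n$ observed vertices has the following property. Let $H$ be any mixed graph with observed set $O$ such that $\calI_O(G)\subseteq\calI_O(H)$ and both ideals contain the same variables $\sigma_{ij}$. Then $H$ has at least
\[
n^3\cdot2^{-c_1(\log_2 n)^{2/3}}
\]
latent vertices, and at least that many edges. In particular, this holds for every $H$ that is algebraically equivalent to $G$.
\end{theorem}

\begin{proof}
Choose the largest $d$ with $96\cdot2^{d^3+8d^2}\leq n$. By \eqref{eq:terminals}, we can add isolated observed vertices to $G_d$ to obtain a graph $G$ with exactly $n$ observed vertices. We have $d\leq(\log_2n)^{1/3}$, and maximality gives $\log_2n=d^3+O(d^2)$. So \eqref{eq:core} yields
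\[
|C|\geq n^3\cdot2^{-O((\log n)^{2/3})}.
\]

By the hypothesis on $H$, the vertices of $S$ are pairwise uncorrelated in $H$, and the matrix $\Sigma_{S,T}$ of $H$ has properties (a)--(d). Every output occurs in one of the submatrices in (c), so it is correlated with at least two inputs. Lemma~\ref{lem:network} now gives a network with no more vertices or edges than $H$ whose transfer matrix has properties (a)--(d). By Proposition~\ref{prop:lower}, $H$ has at least $|C|$ edges and at least $|C|-n$ latent vertices.
\end{proof}

Graphs with the same set of covariance matrices, or with the same Euclidean closure of that set, are algebraically equivalent. So the theorem applies to these finer notions of equivalence too.

The scale of a latent variable is never identifiable. The most one can ask of a graph is therefore that \eqref{eq:phi} be generically finite-to-one once the latent error variances are fixed. For our model this cannot be achieved by any choice of graph.

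\begin{corollary}\label{cor:ident}
Let $G$ be as in Theorem~\ref{thm:main}, with $n$ sufficiently large.
\begin{itemize}
\item[\textup{(i)}] For every mixed graph $H$ that is algebraically equivalent to $G$, the generic fibers of $\phi_{H,O}$ have dimension at least $n^{3-o(1)}$, even if all error variances are fixed.
\item[\textup{(ii)}] Let $\Sigma$ be a generic point of $\calM_O(G)$, and let $H$ have the fewest edges among all mixed graphs with $\Sigma\in\calM_O(H)$. Then $\calI_O(G)\not\subseteq\calI_O(H)$.
\end{itemize}
\end{corollary}

\begin{proof}
(i) After the error variances are fixed, one free parameter remains for each edge. The image has dimension at most $n(n+1)/2$.

(ii) The complete bidirected graph on $O$ fits $\Sigma$, so $H$ has at most $\binom n2$ edges. A variable $\sigma_{ij}\in\calI_O(H)$ vanishes at $\Sigma$, and hence lies in $\calI_O(G)$ by genericity. The inclusion $\calI_O(G)\subseteq\calI_O(H)$ would then contradict Theorem~\ref{thm:main}.
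\end{proof}

\begin{remark}
The three binomials are responsible for the extra factor of $n^{1-o(1)}$. Delete the core from $N_d$, and add an edge $u_e'\to w_f'$ wherever there was a path. The resulting network has $O(L^2)=O(n^2)$ internal vertices and still has properties (a)--(c).
\end{remark}

\section{Removing latent variables from mediation graphs}\label{sec:upper}

It remains to show that the exponent $3$ cannot be raised for mediation graphs. The reduction is simple: we delete edges as long as the transfer variety is unchanged, and then remove the internal vertices with at most one parent. The work lies in bounding what is left, since nothing is known about the form or degree of the constraints.

\begin{theorem}\label{thm:upper}
Every acyclic network with inputs $S$ and outputs $T$ has the same transfer variety as an acyclic network with at most $|S|\binom{|T|+1}{2}$ internal vertices. The latter can be chosen on a subset of the original vertices, with a path from one vertex to another only if the original network has one.
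\end{theorem}

\begin{proof}
Delete edges until we reach a network $N$ with the original transfer variety and with $\calX(N-e)\subsetneq\calX(N)$ for every edge $e$. Since $\calX(N)$ is irreducible, some polynomial $F$ vanishes on every $\calX(N-e)$ but not on $\calX(N)$. Mark one incoming edge at each vertex that has any. We first show that at most $|S|\binom{|T|+1}2$ edges are unmarked.

Let $\K$ be the field of rational functions in the edge weights, put $R=(I-\Lambda)^{-1}$, and fix a topological order of the vertices. For an edge $e=(p\to q)$, let $b_e$ be the column vector $R_{S,p}$ and let $d_e$ be the row vector $R_{q,T}$. Replacing $\lambda_e$ by $\lambda_e+y$ changes $M$ to $M+y\,b_ed_e$. Therefore
\[
g_e(y)=F(M+y\,b_ed_e)\in\K[y]
\]
is a nonzero polynomial with a root at $y=-\lambda_e$. Let $\mu\geq1$ be the multiplicity of this root.

Let $\varepsilon_e:\K[y]\to\K$ be the linear map that expands a polynomial in powers of $y+\lambda_e$ and takes the coefficient of $(y+\lambda_e)^{\mu-1}$. It is nonzero on the derivative $g_e'$, and we rescale it so that $\varepsilon_e(g_e')=1$. Write $\partial_f=\partial/\partial\lambda_f$. The polynomial $g_e'$ is divisible by $(y+\lambda_e)^{\mu-1}$, and $\partial_fg_e$ is divisible by $(y+\lambda_e)^\mu$ for $f\neq e$. Hence
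\begin{equation}\label{eq:eps}
\varepsilon_e(y\,g_e')=-\lambda_e,\qquad \varepsilon_e(\partial_fg_e)=0\quad(f\neq e).
\end{equation}
For $\xi\in\K^S$ and $\eta\in\K^T$, define
\[
J_e(\xi,\eta)=\sum_{s,t}\frac{\partial F}{\partial m(s,t)}(M+y\,b_ed_e)\,\xi_s\eta_t\in\K[y],
\]
and put
\[
U_e(\xi,\eta)=\varepsilon_e\bigl(J_e(\xi,\eta)\bigr),\qquad W_e(\eta)=\varepsilon_e\bigl(y\,J_e(b_e,\eta)\bigr).
\]
The form $U_e$ is bilinear and $W_e$ is linear. Since $J_e(b_e,d_e)=g_e'$, we have
\begin{equation}\label{eq:diag}
U_e(b_e,d_e)=1,\qquad W_e(d_e)=-\lambda_e.
\end{equation}

Let $f=(p'\to q')$ be an edge other than $e$ whose head $q'$ does not precede $q$. Then $\partial_fM=b_fd_f$, $\partial_fb_e=0$ and $\partial_fd_e=R_{qp'}d_f$. The chain rule gives $\partial_fg_e=J_e(b_f,d_f)+R_{qp'}\,y\,J_e(b_e,d_f)$. By \eqref{eq:eps},
\begin{equation}\label{eq:off}
U_e(b_f,d_f)+R_{qp'}W_e(d_f)=0.
\end{equation}
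The coefficient $R_{qp'}$ is the same for all edges $e$ into $q$, so two such edges allow us to eliminate it. For an unmarked edge $e$, let $e^*$ be the marked edge with the same head, and set
\[
\Phi_e(\xi,\eta)=U_e(\xi,\eta)\,W_{e^*}(\eta)-U_{e^*}(\xi,\eta)\,W_e(\eta).
\]
By \eqref{eq:off} for $e$ and for $e^*$, we have $\Phi_e(b_f,d_f)=0$ for every unmarked $f\neq e$ whose head does not precede $q$. Next apply \eqref{eq:off} to $e^*$ with $f=e$. As $R_{qp}=0$, this gives $U_{e^*}(b_e,d_e)=0$. Since $d_e=d_{e^*}$, equation \eqref{eq:diag} then yields $\Phi_e(b_e,d_e)=-\lambda_{e^*}\neq0$.

Sort the unmarked edges by their heads. The matrix $\bigl(\Phi_e(b_f,d_f)\bigr)$ is triangular with nonzero diagonal, so the forms $\Phi_e$ are linearly independent over $\K$. They are linear in $\xi$ and quadratic in $\eta$, and the space of such forms has dimension $|S|\binom{|T|+1}2$. This bounds the number of unmarked edges, and hence the number of vertices with at least two parents.

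An internal vertex without parents can be deleted. An internal vertex $v$ with a single parent $p$ can be replaced by edges from $p$ to the children of $v$. The new edge to a child $c$ has weight $\lambda_{pc}+\lambda_{pv}\lambda_{vc}$, and these weights are arbitrary. Both operations preserve the transfer variety. Neither creates a path between vertices that had none, and neither increases the number of parents of a vertex. When they no longer apply, every internal vertex has at least two parents, so the bound follows.
\end{proof}

\begin{theorem}\label{thm:tight}
Let $\ell(n)$ be the least integer such that every mediation graph with $n$ observed vertices is algebraically equivalent to a mixed graph with at most $\ell(n)$ latent vertices. Then
\[
n^3\cdot2^{-O((\log n)^{2/3})}\ \leq\ \ell(n)\ \leq\ \frac{n^2(n+1)}2+n.
\]
The upper bound can always be met by a mediation graph.
\end{theorem}

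\begin{proof}
The lower bound is Theorem~\ref{thm:main}. For the upper bound, let $G=(V,D,B)$ be a mediation graph. Split each observed vertex $o$ into an input $o^-$, which takes the edges leaving $o$, and an output $o^+$, which takes the edges entering $o$. This gives an acyclic network $N$ with an $n\times n$ transfer matrix $M$. Eliminating the latent variables from the structural equations, as in \cite[Section~2]{SD}, gives
\[
\Sigma_{O,O}=(I-M)^{-T}\Bigl(\Omega_{O,O}+\sum_{v\notin O}\omega_{vv}\,r_v^Tr_v\Bigr)(I-M)^{-1},
\]
where $r_v$ is the row vector of path sums in $N$ from $v$ to the outputs. By the third condition of Definition~\ref{def:med}, each $r_v^Tr_v$ is supported on $B$ and the diagonal. So the Zariski closure of $\calM_O(G)$ is that of the set of matrices $(I-Z)^{-T}\Psi(I-Z)^{-1}$. Here $Z$ ranges over the points of $\calX(N)$ with $I-Z$ invertible, and $\Psi$ ranges over the symmetric matrices supported on $B$ and the diagonal. In particular, $\calI_O(G)$ depends only on $\calX(N)$ and $B$.

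Replace $N$ by the network of Theorem~\ref{thm:upper}, which has at most $n^2(n+1)/2$ internal vertices. Subdivide each edge of the form $o^-\to o^+$. This adds at most $n$ vertices and does not change the transfer variety. Now identify $o^-$ with $o^+$ again and restore $B$. No surviving internal vertex reaches an output that it did not reach before, and each subdividing vertex reaches only one output. So the result is a mediation graph, and it has the same vanishing ideal as $G$.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{AGHT} B.~Adhikari, E.~Gross, M.~H\"ark\"onen, and E.~Tsigaridas. One-connection rule for structural equation models. arXiv:2210.00239, 2022.

\bibitem{ADDOW} C.~Am\'endola, P.~Dettling, M.~Drton, F.~Onori, and J.~Wu. Structure learning for cyclic linear causal models. arXiv:2006.05978, 2020.

\bibitem{Behrend} F.~A. Behrend. On sets of integers which contain no three terms in arithmetical progression. \emph{Proc. Natl. Acad. Sci. USA}, 32:331--332, 1946.

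\bibitem{BP} C.~Brito and J.~Pearl. A new identification condition for recursive models with correlated errors. \emph{Struct. Equ. Model.}, 9:459--474, 2002.

\bibitem{CE} D.~Coppersmith and M.~Elkin. Sparse sourcewise and pairwise distance preservers. \emph{SIAM J. Discrete Math.}, 20:463--501, 2006.

\bibitem{DASZ} H.~Dai, I.~Albrecht, P.~Spirtes, and K.~Zhang. Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models: characterization and learning. arXiv:2603.04780, 2026.

\bibitem{Drton} M.~Drton. Algebraic problems in structural equation modeling. In \emph{The 50th Anniversary of Gr\"obner Bases}, Adv. Stud. Pure Math. 77, pages 35--86, 2018.

\bibitem{Frankl} P.~Frankl. An extremal problem for two families of sets. \emph{European J. Combin.}, 3:125--127, 1982.

\bibitem{HLW} Z.~He, J.~Li, and M.~Wahlstr\"om. Near-linear-time, optimal vertex cut sparsifiers in directed acyclic graphs. arXiv:2011.13485, 2020.

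\bibitem{Hesse} W.~Hesse. Directed graphs requiring large numbers of shortcuts. In \emph{Proc. 14th ACM--SIAM Symposium on Discrete Algorithms}, pages 665--669, 2003.

\bibitem{KW} S.~Kratsch and M.~Wahlstr\"om. Representative sets and irrelevant vertices: new tools for kernelization. \emph{J. ACM}, 67(3), 2020. The lower bound is in the arXiv version; see also \cite[Lemma~21]{HLW}.

\bibitem{Ng} I.~Ng, X.~Dong, H.~Dai, B.~Huang, P.~Spirtes, and K.~Zhang. Score-based causal discovery of latent variable causal models. arXiv:2605.20396.

\bibitem{vOM} T.~van Ommen and J.~M. Mooij. Algebraic equivalence of linear structural equation models. In \emph{Proc. 33rd Conference on Uncertainty in Artificial Intelligence}, 2017. arXiv:1807.03527.

\bibitem{RS} I.~Z. Ruzsa and E.~Szemer\'edi. Triple systems with no six points carrying three triangles. In \emph{Combinatorics (Keszthely, 1976)}, Colloq. Math. Soc. J\'anos Bolyai 18, pages 939--945, 1978.

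\bibitem{SD} N.~Sturma and M.~Drton. Trek-based parameter identification for linear causal models with arbitrarily structured latent variables. arXiv:2507.18170, 2025.

\bibitem{STD} S.~Sullivant, K.~Talaska, and J.~Draisma. Trek separation for Gaussian graphical models. \emph{Ann. Statist.}, 38:1665--1685, 2010.

\end{thebibliography}

\end{document}
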